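# Risk aggregation in deep binary trees: sample reordering, positive dependence, and limit laws for sum distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical risk aggregation applies Iman–Conover sample reordering at every node of a tree, so each node inherits the sampling errors of its children. This paper asks how these errors accumulate as the tree grows. The setting is a complete binary tree with $d$ leaves and the same copula at all branching nodes. The main results assume that this copula is conditionally increasing, differs from independence, and has a positive, square integrable density.

For margins of comparable size with enough moments, expected shortfall computed from $n\ge(\log_2d)^2$ scenarios has mean error $O(n^{-1/2}\log d)$ relative to the standard deviation of the total. The proof rests on a central limit theorem for the tree. For identical margins with finite variance, the centred total divided by $d^{1/\alpha}$ converges in law, and both $\alpha\in(1,2)$ and the shape of the limit depend only on the copula. The limit is normal for Gauss copulas and never normal for bounded copula densities. For Gauss copulas with positive correlation and standard normal margins, reordering is consistent if and only if $\log d=o(n/\log\log n)$. With negative correlation, the relative error grows at least like a power of $d$.

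## 1 Introduction

Insurers and banks rarely have joint observations of all the risks they need to add up. A common remedy is to aggregate in stages. Risks are grouped, a low-dimensional copula is chosen for each group, and the group totals are treated as new risks. The resulting model is a tree, which may have as many as a thousand leaves (Bruneton, 2011). The distribution of the total is computed by simulation.

### Aggregation trees: reordering at every node

The algorithm of Arbenz et al. (2012) draws $n$ values from each margin and then works upwards. At each branching node it pairs the samples of the children according to the ranks of a fresh copula sample, as proposed by Iman and Conover (1982), and adds them.

Mainik (2015) proved that one such step is uniformly consistent for absolutely continuous copulas. He obtained the rate $O_P(n^{-1/2})$ for bounded copula densities and for bivariate Clayton and positively correlated Gauss copulas. As he notes, convergence in any fixed tree follows.

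Other work on trees concerns model selection (Côté and Genest, 2015), the joint law of the leaves (Derendinger, 2015), and implementation (Tibiletti et al., 2026). Bruneton (2011) computed the total exactly for normal margins and Gauss copulas, and studied lognormal margins by simulation.

### Question and contribution: does the error accumulate?

These results do not say how large $n$ must be for a large tree. With independence copulas the algorithm returns an exact i.i.d. sample of the total, whatever the number $d$ of risks. In general, a level-by-level application of the bounds in Mainik (2015) multiplies the inherited error by a constant at every level, which gives a power of $d$. It appears not to have been asked whether this growth is real.

We answer the question for complete binary trees of depth $m=\log_2d$ with a common copula. Items 1–3 assume that the copula is conditionally increasing, is not the independence copula, and has a positive, square integrable density.

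1. For identical margins with finite variance, the total obeys a central limit theorem. The exponent and the shape of the limit are determined by the copula (Theorem 3.1).
2. For margins of comparable size with enough moments, the relative error in expected shortfall is $O((m+1)/\sqrt n)$ whenever $m\le\sqrt n$ (Theorem 4.1). The margins need not be identical or continuous.
3. For identical margins with enough moments, the standardized sample converges to the limit law as $m,n\to\infty$, however fast $m$ grows (Theorem 4.2).
4. For Gauss copulas with positive correlation and standard normal margins, every level loses a fraction of order $(\log\log n)/n$ of the variance. This gives the exact depth at which consistency fails (Proposition 5.1).
5. For strictly negatively quadrant dependent copulas with square integrable density, and identical margins with four moments, the relative error does grow at least like a power of $d$ (Proposition 5.2).

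### Why positive dependence helps

Adding two risks under a copula, called $C$-convolution by Cherubini et al. (2011), is a nonlinear operation on quantile functions. For conditionally increasing copulas it preserves the convex order (Müller and Scarsini, 2001). It is also subadditive. Sampling errors can therefore be bounded by treating them as additional small risks, which are diversified by the tree at the same rate as the actual risks. Each level then contributes a relative error of order $n^{-1/2}$, and these contributions add up.

Several ideas in the proofs are borrowed. The construction of the limit follows the pattern of nonlinear Perron–Frobenius theory (Lemmens and Nussbaum, 2012). Compactness comes from a two-norm inequality of the type introduced by Doeblin and Fortet (1937). Identifying a limit through the equality case of a rearrangement inequality goes back, for independent summands, to Tanaka (1973). A related simulation method for recursions with independent children is analysed by Olvera-Cravioto (2019).

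### Structure of the paper

Section 2 defines the model and studies a single aggregation step. Section 3 proves the limit theorem for the exact total. The reordering estimator is treated in Section 4, and Section 5 contains the Gaussian and the negatively dependent examples. Section 6 concludes.

## 2 Aggregation trees and convex order

Consider the complete binary tree of depth $m$, with $d=2^m$ leaves and root $o$. Let $T_j$ be the set of nodes at height $j$, so that $T_0$ consists of the leaves. The children of a node $v$ are $v'$ and $v''$.

The leaves carry non-degenerate distribution functions $F_1,\dots,F_d$ with finite means. Let $(U,V)\sim C$ for a bivariate copula $C$. If the children of a node have quantile functions $Q'$ and $Q''$, then the node carries the law of $Q'(U)+Q''(V)$. Let $G_m$ be the distribution function at the root and $\sigma_m$ its standard deviation.

In the reordering algorithm, each leaf receives an i.i.d. sample of size $n$ from its margin. Each branching node receives an i.i.d. sample $(U_k,V_k)_{k\le n}$ from $C$, with marginal ranks $(R_k,R_k')$. All these samples are independent. The $k$-th value at $v$ is the $R_k$-th smallest value at $v'$ plus the $R'_k$-th smallest value at $v''$. The estimator $G^*_{m,n}$ is the empirical distribution function of the values at the root.

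We measure errors by
$$D(G,G'):=\sup_{0\le p<1}\Big|\int_p^1\big(G^{\leftarrow}-G'^{\leftarrow}\big)\Big|=\sup_{0\le p<1}(1-p)\,\big|\mathrm{ES}_p(G)-\mathrm{ES}_p(G')\big|,$$
where $G^{\leftarrow}$ is the quantile function and $\mathrm{ES}_p$ is expected shortfall at level $p$. Write $\Pi(u,v)=uv$. The main results use two assumptions.

**(A)** $C$ has a density $c$ with $c>0$ a.e. and $\int c^2<\infty$.

**(B)** $C\ne\Pi$, and $C$ is *conditionally increasing*: the laws of $V$ given $U=u$ and of $U$ given $V=u$ have versions that are stochastically non-decreasing in $u$.

Both hold for Gauss copulas with $0<\rho<1$, and for Frank and Farlie–Gumbel–Morgenstern copulas with positive parameter. Assumption (A) excludes tail dependence.

The means simply add up along the tree, both in the model and in the sample. We therefore work with the set $\mathcal Q$ of left-continuous non-decreasing functions on $(0,1)$ with integral zero, and put $\mathcal Q_q:=\mathcal Q\cap L^q$. The quantile function of a centred random variable $Y$ is denoted by $Y^\uparrow$. For $x,y\in\mathcal Q$, define
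$$L_x(p):=\int_p^1x,\qquad x\preceq y:\iff L_x\le L_y,\qquad D(x,y):=\|L_x-L_y\|_\infty .$$
The function $L_x$ is concave and vanishes at $0$ and $1$.

Throughout, $q'$ is the exponent conjugate to $q$, and $\langle\cdot,\cdot\rangle$ is the integral of a product over $(0,1)$. The constant $K$ may change from line to line, but never depends on $m$ or $n$. We use four standard facts; see Müller and Stoyan (2002) for the convex order.

**(Q1)** $L_{Y^\uparrow}(p)=\max\{\mathrm E\,\xi Y:0\le\xi\le1,\ \mathrm E\xi=1-p\}$, and a non-decreasing function of $Y$ attains the maximum. Hence $(Y+Z)^\uparrow\preceq Y^\uparrow+Z^\uparrow$. Also, $\|Y^\uparrow-Z^\uparrow\|_q\le\|Y-Z\|_q$.

**(Q2)** $x\preceq y$ if and only if $\int\varphi(x)\le\int\varphi(y)$ for all convex $\varphi$.

**(Q3)** If $W$ is uniform on $(0,1)$, $Y\in L^q$ is centred, and $\psi\in L^{q'}$ is non-decreasing, then
$$\mathrm E\,\psi(W)Y=\int\mathrm E[Y;W>p]\,d\psi(p)\le\int L_{Y^\uparrow}\,d\psi=\langle\psi,Y^\uparrow\rangle .$$

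**(Q4)** A subset of $\mathcal Q_q$ with uniformly integrable $q$-th powers is relatively compact in $L^q$, by Helly's theorem. On such a set, convergence in $D$ and in $L^q$ are equivalent.

For $0<\gamma\le1$, define $\omega_\gamma\in\mathcal Q$ by $L_{\omega_\gamma}(p)=\min(p,1-p)^\gamma$. It lies in $L^q$ when $q(1-\gamma)<1$. Put $\beta:=\omega_1$, the quantile function of a random sign, and $\nu(x):=\langle\beta,x\rangle=2L_x(1/2)$. We have $\|x\|_1=2\max L_x$. Concavity and Hölder's inequality give
$$\tfrac12\|x\|_1\le\nu(x)\le\|x\|_1,\qquad\nu(x)\beta\preceq x\preceq\|x\|_q\,\omega_{1-1/q}\quad(1<q\le\infty).\tag{2.1}$$

The exact aggregation step is
$$x\oplus y:=(x(U)+y(V))^\uparrow,\qquad\mathcal Rx:=x\oplus x.$$
For a family $y=(y_v)_{v\in T_j}$ in $\mathcal Q$, let $\mathcal S_j(y)$ be the function obtained at the root by exact aggregation from height $j$ upwards. If all $y_v$ equal $x$, then $\mathcal S_j(y)=\mathcal R^{m-j}x$.

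Let $\mathcal Q^{(n)}\subset\mathcal Q$ consist of the functions that are constant on each interval $((r-1)/n,r/n]$. For $x,y\in\mathcal Q^{(n)}$, the reordering step $x\oplus_ny$ is the empirical quantile function of the values $x(R_k/n)+y(R'_k/n)$, $k\le n$.

**Lemma 2.1.**

(a) *For every copula,* $\|x\oplus y-x'\oplus y'\|_q\le\|x-x'\|_q+\|y-y'\|_q$ *and* $(x+x')\oplus(y+y')\preceq(x\oplus y)+(x'\oplus y')$.

(b) *Under (B), $x\preceq x'$ and $y\preceq y'$ imply $x\oplus y\preceq x'\oplus y'$.*

(c) *Under (B), $\mathcal R^mx\succeq(X_1+\dots+X_{2^m})^\uparrow$ for independent copies $X_i$ of $x(U)$.*

*Proof.* Part (a) follows from (Q1).

Part (b) is due to Müller and Scarsini (2001); we include the short argument. Let $\xi$ be a maximizer in (Q1) that is a non-decreasing function of $x(U)+y(V)$. By (B), the functions $\psi_1=\mathrm E[\xi\mid U=\cdot]$ and $\psi_2=\mathrm E[\xi\mid V=\cdot]$ are non-decreasing. Hence (Q3) and (Q1) give
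$$L_{x\oplus y}(p)=\langle\psi_1,x\rangle+\langle\psi_2,y\rangle\le\langle\psi_1,x'\rangle+\langle\psi_2,y'\rangle\le L_{x'\oplus y'}(p).$$

For (c), note that (B) implies $C\ge\Pi$. A sum under $C$ therefore dominates the independent sum in convex order (Tchen, 1980). Now use (b) and induction. ∎

Thus, under (B), the maps $\mathcal R$ and $\mathcal S_j$ are monotone, subadditive and positively homogeneous. The next lemma says that, up to a term involving the weaker $L^1$ norm, one step multiplies the $L^q$ norm by little more than $2^{1/q}$.

**Lemma 2.2.** *Let $C$ have a square integrable density, and let $1<q<\infty$ and $\theta>2^{1/q}$. There is a constant $K_0$, independent of $n$, with the following properties.*

(a) $\|\mathcal Rx\|_q\le\theta\|x\|_q+K_0\|x\|_1$ *for all $x\in\mathcal Q_q$.*

(b) *Let $x,y$ be random elements of $\mathcal Q^{(n)}$, independent of each other and of the copula sample. If $\mathrm E\|x\|_q^q,\mathrm E\|y\|_q^q\le M^q$ and $\mathrm E\|x\|_1,\mathrm E\|y\|_1\le N$, then*
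$$(\mathrm E\|x\oplus_ny\|_q^q)^{1/q}\le\theta M+K_0N.$$

*Proof.* We start with (b). Let $I_1,\dots,I_n$ and $I'_1,\dots,I'_n$ be the successive intervals into which $U_2,\dots,U_n$ and $V_2,\dots,V_n$ cut $(0,1)$. Define a doubly stochastic kernel $c_n$ on $(0,1)^2$ by giving it the value
$$n^2\,\mathrm P(R_1=r,R_1'=r')=n^2\,\mathrm E\int_{I_r\times I'_{r'}}c$$
on the grid cell $(r,r')$. The Cauchy–Schwarz inequality gives $\mathrm E|I_r||I'_{r'}|\le\mathrm E|I_1|^2\le2/n^2$.

Split $c=\min(c,a)+(c-a)_+$ and split $c_n$ accordingly. The first part of $c_n$ is at most $2a$. By Cauchy–Schwarz again, the second part has $L^2$ norm at most $\sqrt2\,\|(c-a)_+\|_2$. As an operator, this part has norm at most $1$ on $L^1$ and on $L^\infty$. By Riesz–Thorin interpolation, for each $\eta>0$ there is an $a$, independent of $n$, such that
$$\iint f(u)g(v)\,c_n(u,v)\,du\,dv\le\eta\|f\|_{q'}\|g\|_q+2a\|f\|_1\|g\|_1\qquad(f,g\ge0).\tag{2.2}$$
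The same holds for the transposed kernel.

Apply the inequality $|t+t'|^q\le|t|^q+|t'|^q+K(|t|^{q-1}|t'|+|t||t'|^{q-1})$ to $x(R_1/n)+y(R'_1/n)$. By independence, the expectation of the first mixed term is the left side of (2.2) for the pointwise expectations $f=\mathrm E|x|^{q-1}$ and $g=\mathrm E|y|$. These satisfy $\|f\|_{q'}\le M^{q-1}$, $\|g\|_q\le M$ and $\|g\|_1\le N$. The second mixed term is symmetric. Therefore
$$\mathrm E\|x\oplus_ny\|_q^q\le(2+2K\eta)M^q+4KaM^{q-1}N\le(\theta M+K_0N)^q$$
for small $\eta$ and large $K_0$. Part (a) is the same argument with $c$ in place of $c_n$. ∎

## 3 Growth and limit law of the total risk

**Theorem 3.1.** *Let $C$ satisfy (A) and (B). There are a number $\lambda\in(\sqrt2,2)$ and a distribution function $H$, both depending only on $C$, with the following properties. Put $\alpha:=\log2/\log\lambda\in(1,2)$.*

(a) *$H$ is continuous and strictly increasing on $\mathbb R$. It has mean $0$, variance $1$ and moments of all orders. If $(X,Y)$ has margins $H$ and copula $C$, then $(X+Y)/\lambda\sim H$.*

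(b) *Let all leaves have the same non-degenerate margin $F$, with a finite moment of order $q>\alpha$, and let $S_m\sim G_m$. Then there is $\kappa\in(0,\infty)$ such that*
$$\frac{S_m-\mathrm ES_m}{\lambda^m}\longrightarrow\kappa X,\qquad X\sim H,$$
*in the Wasserstein distance of order $q$.*

(c) *For the Gauss copula with $0<\rho<1$, $H$ is normal and $\lambda=\sqrt{2+2\rho}$. If $c$ is bounded, then $H$ is not normal.*

**Remark 3.2.**

(a) Since $\lambda^m=d^{1/\alpha}$, the theorem gives $\mathrm{ES}_p(G_m)-\mathrm ES_m\sim\kappa\,\mathrm{ES}_p(H)\,d^{1/\alpha}$ for $0<p<1$. The margin affects only the factor $\kappa$, and it may have infinite variance.

(b) The threshold $\alpha$ cannot be lowered. Suppose that $\lambda^{-m}\mathrm E|S_m-\mathrm ES_m|$ is bounded. By Lemma 2.1(c), the same holds for independent sums. Symmetrization and Lévy's inequality for the largest summand give $\mathrm P(|X_1-X_2|>K\lambda^m)\le2^{-m}$ for independent $X_1,X_2\sim F$. Hence $F$ has all moments of order below $\alpha$.

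We first show that the growth rate does not depend on the margins. Put $b_m:=\nu(\mathcal R^m\beta)$.

**Proposition 3.3.** *Under (A) and (B), the limit $\lambda:=\lim b_m^{1/m}$ exists and lies in $[\sqrt2,2]$. For each finite $q$ with $2^{1/q}<\lambda$ there is $K=K(C,q)$ such that*
$$\lambda^m/K\le b_m\le\lambda^m,\qquad\|\mathcal R^mx\|_q\le K\lambda^m\|x\|_q,\tag{3.1}$$
$$\nu(\mathcal S_j(y))\ge b_{m-j}\min_v\nu(y_v),\tag{3.2}$$
$$D(\mathcal S_j(y),\mathcal S_j(z))\le K\lambda^{m-j}\max_v\|y_v-z_v\|_q .\tag{3.3}$$

*Proof.* Monotonicity and (2.1) give (3.2), and in particular $b_{m+k}\ge b_mb_k$. Clearly $b_m\le2^m$, while Lemma 2.1(c) and Khinchin's inequality give $b_m\ge2^{m/2}/K$. By Fekete's lemma, $\lambda$ exists, lies in $[\sqrt2,2]$, and satisfies $b_m\le\lambda^m$.

Fix $\theta\in(2^{1/q},\lambda)$. We claim that for every $x\in\mathcal Q_q$ there is $x'\in\mathcal Q_q$ with
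$$\mathcal Rx\preceq K\|x\|_q\,\beta+x',\qquad\|x'\|_q\le\theta\|x\|_q.\tag{3.4}$$
Let $\|x\|_q=1$. Write $x=y+z$, where $y$ is obtained by truncating $x$ at $\pm t$ and centring. Then $y,z\in\mathcal Q$, and
$$\|y\|_\infty\le2t,\qquad\|z\|_1\le2t^{1-q},\qquad\|z\|_q\le1+t^{1-q}.$$
We have $\mathcal Rx\preceq\mathcal Ry+\mathcal Rz\preceq4t\beta+\mathcal Rz$. Lemma 2.2(a), used with a constant between $2^{1/q}$ and $\theta$, gives $\|\mathcal Rz\|_q\le\theta$ for some large $t$ independent of $x$. This proves (3.4).

Since $b_{m-j}\le b_m/b_j$ and $\sum_j\theta^j/b_j<\infty$, iteration of (3.4) yields
$$\nu(\mathcal R^mx)\le K\|x\|_q\sum_{j=0}^m\theta^jb_{m-j}\le Kb_m\|x\|_q .$$
Iterating Lemma 2.2(a) and summing in the same way, we obtain $\|\mathcal R^mx\|_q\le Kb_m\|x\|_q$. Two applications of this bound give $b_{m+k}\le K^2b_mb_k$. So $K^2b_m$ is submultiplicative, and Fekete's lemma gives $K^2b_m\ge\lambda^m$. This proves (3.1).

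Finally, let $\delta$ be the maximum in (3.3). By (Q1) and (2.1),
$$y_v\preceq z_v+(y_v-z_v)^\uparrow\preceq z_v+\delta\omega_{1-1/q}.$$
Hence $\mathcal S_j(y)\preceq\mathcal S_j(z)+\delta\,\mathcal R^{m-j}\omega_{1-1/q}$, and likewise with $y$ and $z$ exchanged. Now apply (3.1) with an exponent slightly smaller than $q$. ∎

*Proof of Theorem 3.1.* Take $\lambda$ from Proposition 3.3 and put $\mathcal N:=\lambda^{-1}\mathcal R$.

*Step 1: a fixed point.* By (3.1), the sequence $\mathcal N^m\beta$ is bounded in every $L^q$, $q<\infty$. An infimum of concave functions is concave, so there are $z_k\in\mathcal Q$ with
$$L_{z_k}=\inf_{m\ge k}L_{\mathcal N^m\beta}.$$
They increase with respect to $\preceq$ and satisfy $\mathcal Nz_k\preceq z_{k+1}$. By (Q2) and (Q4), they converge in every $L^q$ to some $z$. We have $\mathcal Nz\preceq z$, and $\nu(z)>0$ by (3.1).

The sequence $\mathcal N^mz$ thus decreases, and it converges in every $L^q$ to a fixed point $x_*$ of $\mathcal N$. By (3.1) and (3.2), $x_*\ne0$. Normalize it by $\|x_*\|_2=1$ and let $H$ be its distribution function. Put $X=x_*(U)$ and $Y=x_*(V)$. By (A), the law of $(X,Y)$ is equivalent to $H\otimes H$.

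*Step 2: properties of $H$.* Since $X\ne Y$ with positive probability, $\lambda^2=2+2\mathrm EXY<4$. The support $E$ of $H$ satisfies $E+E\subset\lambda E$ and contains points $a'<0<a$. It therefore contains all points $\lambda^{-m}(ka+(2^m-k)a')$ with $0\le k\le2^m$. These are dense in $\mathbb R$ because $1<\lambda<2$. So $E=\mathbb R$.

Suppose that $H$ has atoms, and let $h$ be their largest mass. Choose $t$ with $\mathrm P(X+Y=t)=h$. Absolute continuity with respect to $H\otimes H$ gives
$$h=\sum_aH\{a\}\,\pi_a,\qquad\pi_a:=\mathrm P(Y=t-a\mid X=a),$$
where $a$ runs over the atoms. The number $\pi_a$ is the length of the interval
$$\big(\mathrm P(Y>t-a\mid X=a),\ \mathrm P(Y\ge t-a\mid X=a)\big].$$
By (B), these intervals are disjoint, so $\sum_a\pi_a\le1$. The equation for $h$ then forces the finitely many intervals with $H\{a\}=h$ to have total length $1$. This is impossible, because their left endpoints are positive. Thus $H$ is continuous and $x_*$ is strictly increasing.

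As $C\ge\Pi$ and $C\ne\Pi$, Hoeffding's formula gives $\mathrm EXY=\iint(C-\Pi)\,dx_*\,dx_*>0$. Hence $\lambda>\sqrt2$, and (a) is proved.

*Step 3: an increasing functional.* Fix $q>\alpha$. The variable $W:=H((X+Y)/\lambda)$ is uniform, and $X+Y=\lambda x_*(W)$. Define a bounded linear operator on $L^{q'}$ by
$$\mathcal B\psi:=\lambda^{-1}\big(\mathrm E[\psi(W)\mid U=\cdot]+\mathrm E[\psi(W)\mid V=\cdot]\big).$$
By (B), it preserves $\mathcal Q_{q'}$. For $\psi\in\mathcal Q_{q'}$ and $x\in\mathcal Q_q$, (Q3) gives
$$\langle\mathcal B\psi,x\rangle=\lambda^{-1}\mathrm E\,\psi(W)\big(x(U)+x(V)\big)\le\langle\psi,\mathcal Nx\rangle,\tag{3.5}$$
with equality for $x=x_*$.

The functions $\psi_m:=\mathcal B^m\beta$ therefore satisfy $\langle\psi_m,x\rangle\le\nu(\mathcal N^mx)\le K\|x\|_q$. Taking for $x$ the centred version of $|\psi_m|^{q'-1}\operatorname{sign}\psi_m$ shows that they are bounded in $L^{q'}$. Let $\psi$ be a weak limit point of their Cesàro means. Then $\psi\in\mathcal Q_{q'}$, $\mathcal B\psi=\psi$, and $\langle\psi,x_*\rangle=\nu(x_*)>0$.

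Moreover, $\psi$ is strictly increasing. To see this, write $\psi(W)=g(X+Y)$ with $g$ non-decreasing and non-constant. For $u<u'$ outside a null set,
$$\mathrm E[g(x_*(u')+Y)\mid U=u']>\mathrm E[g(x_*(u)+Y)\mid U=u']\ge\mathrm E[g(x_*(u)+Y)\mid U=u].$$
The first inequality holds because the conditional law of $Y$ has support $\mathbb R$, and the second follows from (B). Hence $\psi=\mathcal B\psi$ is strictly increasing.

*Step 4: convergence.* Let $x\in\mathcal Q_q$ be the centred quantile function of $F$. By truncation, $x=x'+x''$ with $x',x''\in\mathcal Q$, where $x'$ is bounded and $\|x''\|_q\le\varepsilon$. Subadditivity, (Q2) and (3.1) give
$$\|(|\mathcal N^mx|-t)_+\|_q\le\|(|\mathcal N^mx'|-t)_+\|_q+K\varepsilon .$$
Since $\mathcal N^mx'$ is bounded in $L^{2q}$, (Q4) shows that the orbit $(\mathcal N^mx)$ is relatively compact in $L^q$.

By (3.5), the sequence $\langle\psi,\mathcal N^mx\rangle$ increases to a finite positive limit, which we write as $\kappa\langle\psi,x_*\rangle$. If $y$ is a limit point of the orbit, then so is $\mathcal Ny$. Hence $y$ gives equality in (3.5). With $Z:=y(U)+y(V)$, this means
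$$\int\big(L_{Z^\uparrow}(p)-\mathrm E[Z;W>p]\big)\,d\psi(p)=0 .$$
The integrand is continuous and non-negative, so it vanishes identically. Thus $\mathrm E[Z\mid W]=Z^\uparrow(W)$. This variable has the same law as $Z$, and strict convexity of $|\cdot|^q$ implies $Z=Z^\uparrow(W)$ a.s.

Consequently the non-decreasing functions $f:=y\circ H$ and $\tilde f:=Z^\uparrow\circ H(\cdot/\lambda)$ satisfy
$$f(a)+f(b)=\tilde f(a+b)$$
for $H\otimes H$-almost all $(a,b)$, hence on a dense subset of $\mathbb R^2$. Their right-continuous versions satisfy this identity everywhere. It reduces to Cauchy's equation for a monotone function, so $f$ is affine.

Thus $y$ is a multiple of $x_*$, and the value of $\langle\psi,y\rangle$ gives $y=\kappa x_*$. It follows that $\mathcal N^mx\to\kappa x_*$ in $L^q$, which is (b).

*Step 5: part (c).* For the Gauss copula, apply (b) to normal margins. If $c$ is bounded, then $\mathrm Ee^{\lambda tX}=\mathrm Ee^{t(X+Y)}\le\|c\|_\infty(\mathrm Ee^{tX})^2$. For normal $H$ this fails at large $t$, because $\lambda^2>2$. ∎

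## 4 Convergence results

We now turn to the reordering estimator. The two theorems are followed by two auxiliary lemmas, whose proofs are deferred to Section 4.1.

**Theorem 4.1.** *Let $C$ satisfy (A) and (B), let $\alpha$ be as in Theorem 3.1, and let $s>2\alpha/(2-\alpha)$. Assume that $X_i\sim F_i$ have finite moments of order $s$, and put*
$$\Gamma:=\frac{\max_i\|X_i-\mathrm EX_i\|_s}{\min_i\|X_i-\mathrm EX_i\|_1}.$$
*There is $K=K(C,s)$ such that, whenever $m\le\sqrt n$,*
$$\mathrm E\,D(G^*_{m,n},G_m)\le K\,\Gamma\,\sigma_m\,\frac{m+1}{\sqrt n}.$$

**Theorem 4.2.** *Let $C$ and $s$ be as in Theorem 4.1. Let all leaves have the same non-degenerate margin with a finite moment of order $s$, and let $m,n\to\infty$.*

(a) *If $m=o(\sqrt n)$, then $\|G^*_{m,n}-G_m\|_\infty\to0$ in probability.*

(b) *Standardize the root sample by its own mean and standard deviation. Its empirical distribution function converges uniformly to $H$ in probability, with no condition relating $m$ and $n$.*

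**Remark 4.3.**

(a) For the Gauss copula, the moment condition reads $s>2/\log_2(1+\rho)$. Four moments suffice for $\rho\ge1/2$.

(b) By Theorem 4.2(b), a large tree that is too deep for its sample size still produces the right shape. Proposition 5.1 shows that the scale can be wrong.

The condition on $s$ implies $s>2$. It allows us to fix $\gamma$ and $q$ with
$$1-\frac1\alpha<\gamma<\frac12-\frac1s,\qquad\alpha<q<\frac1{1-\gamma}<2 .$$
Put $\omega:=\omega_\gamma\in\mathcal Q_q$ and $D_\omega(x,y):=\sup_p|L_x(p)-L_y(p)|/L_\omega(p)$. Thus $D_\omega(x,y)\le\xi$ means that $x\preceq y+\xi\omega$ and $y\preceq x+\xi\omega$. The first lemma bounds the error made at a single node.

**Lemma 4.4.** *If $\hat x$ is the centred empirical quantile function of $n$ independent copies of $x(U)$, where $x\in\mathcal Q_s$, then $\mathrm E\,D_\omega(\hat x,x)^2\le K\|x\|_s^2/n$. For deterministic $x,y\in\mathcal Q^{(n)}$,*
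$$\mathrm E\,D_\omega(x\oplus_ny,\ x\oplus y)^2\le K(\|x\|_s+\|y\|_s)^2/n .$$

The second lemma shows that independent errors enter through their moments, rather than through the maximum in (3.3).

**Lemma 4.5.** *Place independent random elements $r_v\in\mathcal Q_q$ with $\mathrm E\|r_v\|_q^q\le1$ at the leaves of a tree of depth $m$. Put $r_v:=r_{v'}\oplus r_{v''}$ at the other nodes, and $\bar r_v:=\mathrm Er_v$. Then*
$$\mathrm E\,D(r_o,\mathcal S_i(\bar r))\le K\lambda^{m-i}2^{i/q}\quad(0\le i\le m),\qquad\mathrm E\,D(r_o,0)\le K\lambda^m.$$

*Proof of Theorem 4.1.* Let $x_v$ and $\hat x_v$ be the centred exact and empirical quantile functions at the node $v$. Rescale so that $\max_{v\in T_0}\|x_v\|_s=1$, and put
$$M_j:=\max_{v\in T_j}(\mathrm E\|\hat x_v\|_s^s)^{1/s},\qquad\delta_j:=\lambda^{-j}\max_{v\in T_j}\mathrm E\,D(\hat x_v,x_v).$$

The function $\mathcal S_j(\hat x)$ results from reordering up to height $j$ and aggregating exactly above it. We compare consecutive values of $j$. For $v\in T_j$, $j\ge1$, let
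$$\xi_v:=D_\omega(\hat x_v,\ \hat x_{v'}\oplus\hat x_{v''}).$$
For fixed $j$ these variables are independent, because they belong to disjoint subtrees. Lemma 4.4 gives $\|\xi_v\|_q\le\|\xi_v\|_2\le KM_{j-1}/\sqrt n$. By monotonicity and subadditivity,
$$D(\mathcal S_j(\hat x),\mathcal S_{j-1}(\hat x))\le D(\mathcal S_j(\xi\omega),0).$$
Lemma 4.5, applied to the part of the tree from height $j$ upwards, yields
$$\mathrm E\,D(\mathcal S_j(\hat x),\mathcal S_{j-1}(\hat x))\le K\lambda^{m-j}M_{j-1}/\sqrt n .\tag{4.1}$$
In the same way, $\mathrm E\,D(\mathcal S_0(\hat x),x_o)\le K\lambda^m/\sqrt n$. Summing these bounds in each subtree of depth $k$, we obtain
$$\delta_k\le\frac K{\sqrt n}\Big(1+\sum_{j<k}\lambda^{-j}M_j\Big).\tag{4.2}$$

It remains to control $M_j$. For $v\in T_j$, (3.3) gives $\mathrm E\|\hat x_v\|_1=2\mathrm E\,D(\hat x_v,0)\le K\lambda^j(1+\delta_j)$. Apply Lemma 2.2(b) with exponent $s$ and some $\theta\in(2^{1/s},\lambda)$. This gives
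$$M_{j+1}\le\theta M_j+K\lambda^j(1+\delta_j),\qquad M_0\le2 .$$
Hence $\sum_{j<k}\lambda^{-j}M_j\le K\sum_{j<k}(1+\delta_j)$, and (4.2) becomes
$$\delta_k\le\frac K{\sqrt n}\Big(k+1+\sum_{j<k}\delta_j\Big).$$
By the discrete Gronwall inequality, $\delta_m\le K(m+1)n^{-1/2}e^{Km/\sqrt n}$.

The sample mean at the root is the sum of the sample means at the leaves. It is unbiased and has variance at most $2^m/n\le\lambda^{2m}/n$. So $\mathrm E\,D(G^*_{m,n},G_m)\le K\lambda^m(m+1)/\sqrt n$ for $m\le\sqrt n$. Finally, (3.1) and (3.2) give $\sigma_m\ge\nu(x_o)\ge\lambda^m/(K\Gamma)$. ∎

*Proof of Theorem 4.2.* Part (a). Standardize both distributions by the true mean and by $\sigma_m$. By Theorems 3.1 and 4.1, both converge to $H$ in the distance $D$, the empirical one in probability. Convergence of concave functions implies convergence of their derivatives almost everywhere, so $D$-convergence implies weak convergence. Since $H$ is continuous, the distribution functions converge uniformly.

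Part (b). The law of $\hat x_v$ now depends only on $n$ and the height $j$ of $v$. Put $\nu_j:=\mathrm E\nu(\hat x_v)$ and consider a tree of depth $j+l$. From (4.1) and the trivial bound $M_{i+1}\le2M_i$, we get
$$\mathrm E\,D(\hat x_o,\mathcal S_j(\hat x))\le K_lM_j/\sqrt n,\tag{4.3}$$
where $K_l$ does not depend on $j$ or $n$. The map $(t_v)\mapsto\nu(\mathcal S_j(t\beta))$ is convex for $t_v\ge0$, and $\hat x_v\succeq\nu(\hat x_v)\beta$. Jensen's inequality therefore gives
$$\mathrm E\,\nu(\mathcal S_j(\hat x))\ge b_l\nu_j .\tag{4.4}$$

We first show that there is a constant $A$ such that, for all large $n$,
$$M_j\le A\nu_j\qquad\text{for all }j.\tag{4.5}$$
After enlarging $K_l$, we have
$$\nu_{j+l}\ge b_l\nu_j-K_lM_j/\sqrt n,\qquad M_{j+l}\le\theta^lM_j+K_l\nu_j .$$
The first inequality follows from (4.3) and (4.4). The second follows from Lemma 2.2(b), since the expected $L^1$ norm at most doubles in each step.

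Fix $l$ with $b_l\ge4\theta^l$. For each $j<l$, $M_j$ is bounded and $\nu_j$ has a positive limit as $n\to\infty$, because $\delta_j\to0$. Choose $A\ge4K_l/b_l$ so that (4.5) holds for these $j$ and large $n$. If (4.5) holds for some $j$ and $K_lA/\sqrt n\le b_l/2$, then
$$M_{j+l}\le Ab_l\nu_j/2\le A\nu_{j+l}.$$
This proves (4.5).

Now let $\varepsilon>0$. We shall choose integers $i<l$, with a new value of $l$, depending on $\varepsilon$. For $m\ge l$ put $j=m-l$, and aggregate the inputs $\hat x_v/\nu_j$, $v\in T_j$, exactly. Write their common mean aggregate at height $j+i$ as $\lambda^iy$. By (4.5) and Lemma 4.5,
$$\mathrm E\,D\Big(\frac{\mathcal S_j(\hat x)}{\lambda^l\nu_j},\ \mathcal N^{l-i}y\Big)\le KA\Big(\frac{2^{1/q}}\lambda\Big)^i .$$
Fix $i$ so that the right side is at most $\varepsilon$.

By (4.4) and (4.5), the deterministic function $y$ lies in the set
$$\{z\in\mathcal Q:\ \|z\|_s\le2^iA,\ \nu(z)\ge b_i\lambda^{-i}\},$$
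which is compact in $L^q$. Apply Theorem 3.1(b) to a finite net of this set and use (3.3). We find $l$ such that every $z$ in the set satisfies $D(\mathcal N^{l-i}z,\kappa x_*)\le\varepsilon$ for some $\kappa$. By (3.1) and (3.2), $\kappa$ is bounded below by a positive constant independent of $\varepsilon$.

Together with (4.3), this gives a deterministic $\kappa$ with
$$\mathrm E\,D\big(\hat x_o/(\lambda^l\nu_j),\ \kappa x_*\big)\le3\varepsilon$$
for each large $n$ and each $m\ge l$. In particular, $|\nu_m/(\lambda^l\nu_j)-\kappa\nu(x_*)|\le6\varepsilon$. Since $\varepsilon$ is arbitrary,
$$\mathrm E\,D\big(\hat x_o/\nu_m,\ x_*/\nu(x_*)\big)\to0\qquad(m,n\to\infty).$$
By (4.5) and (Q4), the convergence also holds in $L^2(0,1)$, in probability. Hence $\hat x_o/\|\hat x_o\|_2\to x_*$ in probability, and the continuity of $H$ completes the proof. ∎

### 4.1 Proofs of auxiliary results

*Proof of Lemma 4.4.* For a distribution function $G$, put $\Lambda_G(a):=\int_{1-a}^1G^{\leftarrow}$. It suffices to bound the differences of these functions, divided by $a^\gamma$, uniformly in $a\in(0,1]$. The two laws being compared are centred, so the bound with $(1-a)^\gamma$ then follows by changing all signs. Indeed, the copula of $(1-U,1-V)$ is again conditionally increasing.

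*Independent sampling.* Let $G_n$ be the empirical distribution function of an i.i.d. sample from $G$, and write $\bar G=1-G$. Then
$$\Lambda_{G_n}(a)-\Lambda_G(a)=\int\big(\min(a,\bar G_n)-\min(a,\bar G)\big)\,dt .$$
The integrand vanishes a.s. where $\bar G=0$. Elsewhere its absolute value is at most
$$|\bar G_n-\bar G|\min(1,a/\bar G)\le a^\gamma|\bar G_n-\bar G|\,\bar G^{-\gamma}.$$
Minkowski's inequality gives
$$\Big\|\sup_a\frac{|\Lambda_{G_n}(a)-\Lambda_G(a)|}{a^\gamma}\Big\|_2\le\frac1{\sqrt n}\int(G\bar G)^{1/2-\gamma}\,dt\le\frac K{\sqrt n}\|G^{\leftarrow}\|_s .\tag{4.6}$$
The last step uses Markov's inequality and $s(1/2-\gamma)>1$. Centring the sample changes $\Lambda_{G_n}(a)$ by $a$ times the sample mean. This proves the first assertion.

*Reordering.* In view of (4.6), it remains to compare the samples
$$\hat Z_k=x(R_k/n)+y(R'_k/n)\qquad\text{and}\qquad Z_k=x(U_k)+y(V_k).$$
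Their functions $\Lambda$ are linear between multiples of $1/n$, and $a^\gamma$ is concave. We may therefore assume that $na$ is a positive integer.

The absolute difference at $a$ is at most $n^{-1}\sum_{k\in J}|\hat Z_k-Z_k|$, where $J$ indexes the $na$ largest values of one of the two samples. Break ties by the value of $U_k$. Then $J$ is an upper set: if $k\in J$, $U_l>U_k$ and $V_l>V_k$, then $l\in J$.

Let $\mathrm P_n$ be the empirical measure of the copula sample, and identify indices with sample points. The measure $dx$ is carried by the multiples of $1/n$ in $(0,1)$. For such a $t$, let $J_t$ be the set of $k$ with $1\{R_k/n>t\}\ne1\{U_k>t\}$. It consists of points with consecutive first ranks, and
$$h_t:=\mathrm P_n(J_t)=|\mathrm P_n(U\le t)-t|,\qquad\frac1n\sum_{k\in J}|x(R_k/n)-x(U_k)|\le\int\mathrm P_n(J\cap J_t)\,dx(t).$$

We use the relative Vapnik–Červonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. With $\varepsilon=K\log(n+1)/n$, there is an event of probability at least $1-n^{-2}$ on which every rectangle $B$ satisfies
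$$\mathrm P_n(B)\le2\mathrm P_C(B)+\varepsilon,\qquad\mathrm P_C(B)\le2\mathrm P_n(B)+\varepsilon.\tag{4.7}$$
We claim that on this event
$$\mathrm P_n(J\cap J_t)\le K\Big(h_t\min\Big(1,\frac a{1-t}\Big)+\varepsilon\Big).\tag{4.8}$$

The left side is at most $\min(a,h_t)$. This proves (4.8) if $\max(a,h_t,\varepsilon)\ge(1-t)/4$. Assume the opposite, and that $J\cap J_t$ is not empty. Let $[u_1,u_2]$ be the smallest interval containing the first coordinates of $J_t$. By (4.7),
$$u_2-u_1\le2h_t+\varepsilon,\qquad1-u_2\ge\tfrac12(1-t-h_t-\varepsilon)\ge\tfrac14(1-t).$$
Let $v_0$ be the least second coordinate in $J\cap J_t$, and put
$$B:=[u_1,u_2]\times[v_0,1],\qquad B':=(u_2,1]\times[v_0,1].$$
Then $J\cap J_t\subset B$. All sample points in $B'$ belong to $J$, so $\mathrm P_C(B')\le2a+\varepsilon$. Since $\mathrm P(V\ge v_0\mid U=u)$ is non-decreasing in $u$,
$$\mathrm P_C(B)\le\frac{u_2-u_1}{1-u_2}\,\mathrm P_C(B')\le\frac{4(2h_t+\varepsilon)(2a+\varepsilon)}{1-t}\le\frac{16\,h_ta}{1-t}+K\varepsilon .$$
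One more application of (4.7) proves (4.8).

Since $a\ge1/n$ and $\int dx\le2\|x\|_\infty\le2n^{1/s}\|x\|_s$, we obtain
$$a^{-\gamma}\int\mathrm P_n(J\cap J_t)\,dx(t)\le K\int h_t(1-t)^{-\gamma}\,dx(t)+K\varepsilon\,n^{\gamma+1/s}\|x\|_s .$$
The right side does not depend on $a$ or $J$. Its first term has $L^2$ norm at most
$$Kn^{-1/2}\int(t(1-t))^{1/2-\gamma}\,dx(t)\le Kn^{-1/2}\|x\|_s,$$
as in (4.6). Its second term has the same bound, because $\gamma+1/s<1/2$. The contribution of $y$ is treated symmetrically.

Outside the event (4.7), use $D_\omega(x\oplus_ny,x\oplus y)\le\|x\|_\infty+\|y\|_\infty$. This contributes at most $n^{1/s-1}(\|x\|_s+\|y\|_s)$ to the $L^2$ norm. ∎

*Proof of Lemma 4.5.* Let $v\in T_j$. Reveal the $2^j$ inputs below $v$ one at a time, and write $r_v-\bar r_v$ as a sum of martingale differences $\Delta_k$. By Lemma 2.1(a), $r_v$ is $1$-Lipschitz in each input with respect to $\|\cdot\|_q$. Hence $\mathrm E\|\Delta_k\|_q^q\le2^q$.

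Real martingale differences satisfy $\mathrm E|\sum_k\Delta_k|^q\le2\sum_k\mathrm E|\Delta_k|^q$ for $1\le q\le2$ (von Bahr and Esseen, 1965). Applying this pointwise on $(0,1)$ and integrating, we get
$$\mathrm E\|r_v-\bar r_v\|_q\le4\cdot2^{j/q}.$$
For $v\in T_{j+1}$, Lemma 2.1(a) now gives $\|\bar r_v-\bar r_{v'}\oplus\bar r_{v''}\|_q\le8\cdot2^{j/q}$. By (3.3),
$$D(\mathcal S_{j+1}(\bar r),\mathcal S_j(\bar r))\le K\lambda^{m-j}2^{j/q}.$$
Sum over $i\le j<m$ and add $\mathrm E\,D(r_o,\bar r_o)\le4\cdot2^{m/q}$. Since $2^{1/q}<\lambda$, the first assertion follows. The second follows from the case $i=0$ and (3.3). ∎

## 5 Examples

The first example shows that some restriction on the depth is necessary for consistency, and determines the exact restriction in the Gaussian tree. For standard normal order statistics $Z_{1:n}\le\dots\le Z_{n:n}$, put
$$\ell_n:=\frac1{n-1}\Big(\sum_{r=1}^n\operatorname{Var}Z_{r:n}-1\Big).$$
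The sum of these variances is of exact order $\log\log n$ (Bobkov and Ledoux, 2019, Sections 4 and 6). Thus $\ell_n\asymp(\log\log n)/n$.

**Proposition 5.1.** *Let $C$ be the Gauss copula with $0<\rho<1$, and let all margins be standard normal. Let $\hat\sigma^2_{m,n}$ be the variance of $G^*_{m,n}$, and put $\chi:=\rho(1-\rho)/(1+\rho)$.*

(a) *For all $n\ge n_0(\rho)$ and all $m$,*
$$(1-160\chi^{-2}\ell_n)^m\le\frac n{n-1}\cdot\frac{\mathrm E\hat\sigma^2_{m,n}}{\sigma_m^2}\le(1-\chi\ell_n)^m .$$

(b) *For any sequence $m=m_n$, we have $\|G^*_{m,n}-G_m\|_\infty\to0$ in probability if and only if $m=o(n/\log\log n)$.*

*Proof.* Part (a). Write $\ell=\ell_n$. Let $\zeta\in\mathcal Q^{(n)}$ take the values $\mathrm EZ_{r:n}$, and put $e:=\zeta/\|\zeta\|_2$. Then $\frac n{n-1}\|\zeta\|_2^2=1-\ell$.

For $x\in\mathcal Q^{(n)}$ and a standard normal vector $Z\in\mathbb R^n$, let $f_x(Z):=x(R/n)$, where $R$ is the rank of $Z_1$. We have $\mathrm Ef_x(Z)Z_1=\langle x,\zeta\rangle$, and $R$ is independent of $\sum_kZ_k$. So the linear part of the Hermite expansion of $f_x$ is
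$$\langle x,\zeta\rangle\Big(Z_1-\frac1{n-1}\sum_{k\ge2}Z_k\Big).$$
Its norm is $a(x):=\sqrt{1-\ell}\,\langle x,e\rangle\ge0$. If the pairs $(Z_k,Z'_k)$ are independent and bivariate normal with correlation $r\in(0,1)$, Mehler's formula gives
$$\big|\mathrm Ef_x(Z)f_y(Z')-r\,a(x)a(y)\big|\le r^2\sqrt{\big(\|x\|_2^2-a(x)^2\big)\big(\|y\|_2^2-a(y)^2\big)} .\tag{5.1}$$

Recall that $\lambda^2=2+2\rho$ and $\sigma_m=\lambda^m$. For $v\in T_j$, put
$$\Sigma_j:=\lambda^{-2j}\mathrm E\|\hat x_v\|_2^2,\qquad a_j:=\lambda^{-j}a(\mathrm E\hat x_v),\qquad t_j:=\Sigma_j-a_j^2 .$$
The Cauchy–Schwarz inequality gives $t_j\ge\ell\Sigma_j$. By independence of the children and (5.1),
$$\lambda^2\Sigma_{j+1}\le2\Sigma_j+2\rho a_j^2+2\rho^2t_j,\qquad\text{that is,}\qquad\Sigma_{j+1}\le\Sigma_j-\chi t_j.\tag{5.2}$$
Since $\Sigma_0=(n-1)/n$, the upper bound follows.

For the lower bound, generate the copula ranks at a node from normal pairs $(Z_k,Z_k')$ with correlation $\rho$. Each $Z''_k:=(Z_k+Z'_k)/\lambda$ has correlation $\lambda/2$ with $Z_k$ and with $Z'_k$. By the rearrangement inequality, $\langle\hat x_v,e\rangle$ is at least the average obtained by pairing the unsorted values at $v$ with the values of $e$ ordered like $Z''$. Take expectations and use (5.1) with $y=e$ and $r=\lambda/2$. This gives
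$$a_{j+1}\ge(1-\ell)a_j-\sqrt{\ell t_j},\qquad\text{hence}\qquad a_{j+1}^2\ge a_j^2-4\sqrt{\ell\Sigma_jt_j}.$$
Together with (5.2) and $\ell\Sigma_j\le t_j$, we obtain
$$t_{j+1}\le(1-\chi/2)\,t_j+8\ell\Sigma_j/\chi,\qquad\Sigma_{j+1}\ge a_{j+1}^2\ge\Sigma_j-5t_j.\tag{5.3}$$

We have $a_0^2=(1-\ell)^2\Sigma_0$, so $t_0\le2\ell\Sigma_0$. Take $n$ so large that $160\chi^{-2}\ell\le\chi/4$. Induction in (5.3) then gives $t_j\le32\chi^{-2}\ell\,\Sigma_j$ for all $j$. The second inequality in (5.3) now yields the lower bound.

Part (b). If $m\ell_n\to0$, then $\Sigma_m\to1$ and $a_m\to1$. Therefore
$$\mathrm E\|\lambda^{-m}\hat x_o-e\|_2^2=\Sigma_m+1-2a_m/\sqrt{1-\ell}\to0 .$$
The function $e$ converges to the standard normal quantile function, and the sample mean has variance $2^m/n=o(\sigma_m^2)$. Uniform consistency follows.

Conversely, the variance is lower semicontinuous under weak convergence. Uniform consistency therefore implies $\liminf\mathrm E\hat\sigma_{m,n}^2/\sigma_m^2\ge1$. By the upper bound in (a), this forces $m\ell_n\to0$. ∎

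Mainik (2015) suggested that negative dependence may slow down the convergence of a single reordering step. In a tree it has a polynomial cost in $d$, which is already visible in the estimated mean. The next result covers, for example, Gauss and Frank copulas with negative parameter.

**Proposition 5.2.** *Let $C$ have a square integrable density and satisfy $C<\Pi$ on $(0,1)^2$. Let all leaves have the same non-degenerate margin with a finite fourth moment. Then there are $\eta>0$ and $K$ such that, for all $m$ and $n$,*
$$\mathrm E\,D(G^*_{m,n},G_m)\ge\frac{\sigma_m\,d^{\eta}}{K\sqrt n}.$$

*Proof.* The distance $D$ is at least the absolute difference of the means. This difference is $1/n$ times a sum of $nd$ centred i.i.d. variables with four moments. By Hölder's inequality, its expected absolute value is at least $\sqrt{d/n}/K$. It therefore suffices to prove $\sigma_m\le K\lambda_0^m$ for some $\lambda_0<\sqrt2$.

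Fix $2^{1/4}<\theta<\theta'<\sqrt2$. Lemma 2.2(a) and Hoeffding's formula give, for $0\ne x\in\mathcal Q_4$,
$$\|\mathcal Rx\|_4\le\theta\|x\|_4+K_0\|x\|_2,\qquad\|\mathcal Rx\|_2<\sqrt2\,\|x\|_2 .$$
Put $A:=K_0/(\theta'-\theta)$. By the compactness in (Q4), there is $\delta>0$ such that $\|\mathcal Rx\|_2\le(\sqrt2-\delta)\|x\|_2$ whenever $\|x\|_4\le A\|x\|_2$. Put $\varepsilon:=\delta/(2K_0)$ and $N(x):=\|x\|_2+\varepsilon\|x\|_4$. Then
$$N(\mathcal Rx)\le\begin{cases}(\sqrt2-\delta/2)\|x\|_2+\theta\varepsilon\|x\|_4&\text{if }\|x\|_4\le A\|x\|_2,\\ \sqrt2\,\|x\|_2+\theta'\varepsilon\|x\|_4&\text{otherwise.}\end{cases}$$
Since $\|x\|_4\ge N(x)/(1+\varepsilon)$, both cases give $N(\mathcal Rx)\le\lambda_0N(x)$ with a fixed $\lambda_0<\sqrt2$. Iteration completes the proof. ∎

## 6 Conclusions

In complete binary trees with a common copula, the sign of the dependence matters for how reordering errors accumulate. Under (A) and (B), the total has a growth exponent and, for identical margins, a limit shape that are determined by the copula. For margins of comparable size with enough moments, $n\gg(\log d)^2$ scenarios suffice to estimate expected shortfall. In the negatively dependent trees of Proposition 5.2, $n$ must grow at least like a power of $d$.

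Several questions remain open. The rate in Theorem 4.1 concerns the distance $D$; in the uniform distance only consistency is proved here. The sufficient condition $m=o(\sqrt n)$ is not sharp in the Gaussian tree, where the threshold is $n/\log\log n$, and the exact threshold for other copulas is unknown. The results also do not cover unbalanced trees, copulas that vary between nodes, or tail dependent families such as the Clayton copula.
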